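\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\CL}{\mathrm{CL}}
\newcommand{\Bias}{\mathrm{Bias}}

\title{An Elementary Proof of Consistency and Asymptotic Normality for the Cubic-Equation Correlation Estimator and its Application to Boundary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof that the nonparametric correlation estimator of \citet{yang2026}, a root of a random cubic, is uniformly consistent and asymptotically normal. Dividing the cubic by \(1+r^2\) locates every real root \(r\) and gives an exact formula for its error. This replaces Rouch\'e's theorem, the implicit function theorem and the delta method. Uniform convergence of the coefficients follows from the fundamental theorem of calculus, without a grid, truncation or chaining. Interior and boundary points are handled together. Furthermore, we identify the bandwidth conditions missing from the original limit theorems, and we correct the asymptotic variance of the boundary-corrected estimator.
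\end{abstract}

{\small\noindent\textbf{\textit{Keywords---}} time-varying correlation, local likelihood, cubic equation, uniform consistency, asymptotic normality}

\section{Introduction}\label{sec:intro}

The dependence between signals from two brain regions changes during a recording, and a natural summary of this change is a correlation curve. \citet{yang2026} estimate such curves by maximising a kernel-weighted Gaussian likelihood, which amounts to solving one cubic equation at each time point. Their main result is that the estimator is uniformly consistent (their Theorem~2.3) and asymptotically normal, in the interior and at the boundary (their Theorems~2.4 and~2.5). They also state a limit law for a boundary-corrected variant (their Theorem~2.7). Two lines of earlier work bear on these results.

\textbf{The cubic likelihood equation.} For a constant correlation and known variances, the cubic is classical \citep{kendall1973}, and \citet{amendola2020} describe its real roots through the discriminant. The work closest to our treatment of it is Appendix~A of \citet{johnson2012}. There the root is expanded in powers of the deviation of the summed sample variances from \(2\), and the asymptotic variance is read off from the linear term. Proposition~\ref{pro:root} below is an exact counterpart of that expansion, valid for all real roots and all coefficients.

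\textbf{Kernel smoothing and local likelihood.} Pointwise theory for local likelihood is given by \citet{fan1995} and, for dependence parameters, by \citet{acar2011}. Uniform rates for kernel regression are due to \citet{mack1982} and \citet{einmahl2005}, among others; the latter use empirical process theory. \citet{muia2026} obtains uniform results for copula local likelihood from entropy bounds, but assumes a bounded log-density, which excludes the Gaussian model.

To our knowledge, the only existing proof of the main result is the original one, which has three stages. First, the coefficients of the cubic are controlled uniformly by discretisation, truncation and Bernstein's inequality. Second, Rouch\'e's theorem is applied at each of the three complex roots of the limiting cubic. Third, the implicit function theorem, a bivariate central limit theorem and the delta method give the limit law, once in the interior and once at the boundary.

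We replace the second and third stages by one algebraic identity and the scalar central limit theorem. For the first stage, we apply the inequality \(\sup G\le\int(G+|G'|)\) to the exponential of a kernel sum. This inequality is familiar from the large sieve \citep{gallagher1967}, and the idea of controlling a random path by an exponential integral goes back to \citet{garsia1970}. None of the results cited above is used in our proofs.

No generality is lost. Consistency is obtained on the whole design interval, with a rate, and asymptotic normality is obtained for every bandwidth with \(h\to0\) and \(nh\to\infty\), around an exact centre. Two points in the original statements need correction. The explicit bias formulas require an upper bound on the bandwidth, which we determine exactly, and the variance in their Theorem~2.7 lacks a term.

Section~\ref{sec:method} presents the model and the results, and Section~\ref{sec:conclusion} discusses their scope. The probabilistic arguments are in the Appendix.

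\section{Methodology}\label{sec:method}

The data \((U_i,\bx_i)\), \(i=1,\dots,n\), are independent copies of \((U,\bX)\). The covariate \(U\) has density \(f_U\) on \([-1,1]\). Given \(U=u\), the vector \(\bX=(X_1,X_2)^\top\) is normal with zero means, unit variances and correlation \(\rho(u)\in(-1,1)\). For a bandwidth \(h=h_n\) and a function \(\varphi(t,\bx)\), write
\[
M_u[\varphi]=\frac1{nh}\sum_{i=1}^n\varphi\Big(\frac{U_i-u}{h},\bx_i\Big).
\]
With a kernel \(K=K(t)\) and \(|\bx|^2=x_1^2+x_2^2\), put
\[
A_n(u)=\frac{M_u[K|\bx|^2]}{M_u[K]},\qquad B_n(u)=\frac{M_u[Kx_1x_2]}{M_u[K]}.
\]
The estimator \(\hat\rho(u)\) minimises the normalised local negative log-likelihood
\[
\frac{A_n(u)-2rB_n(u)}{1-r^2}+\log(1-r^2),\qquad r\in(-1,1).
\]
Almost surely \(x_{i1}\ne\pm x_{i2}\) for all \(i\), so \(A_n>2|B_n|\) wherever \(M_u[K]>0\). The criterion then tends to \(+\infty\) as \(r\to\pm1\). Hence a minimiser exists, and differentiation shows that it solves
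\begin{equation}\label{eq:cubic}
r^3-Br^2+(A-1)r-B=0
\end{equation}
with \((A,B)=(A_n(u),B_n(u))\). Estimators may be defined arbitrarily when a denominator vanishes; in each proof this event has probability tending to zero.

As is common in kernel regression \citep[e.g.][]{einmahl2005}, we centre at a ratio of expectations,
\begin{equation}\label{eq:centre}
\rho_h(u)=\frac{\E M_u[Kx_1x_2]}{\E M_u[K]}
=\frac{\E[K((U-u)/h)\,\rho(U)]}{\E[K((U-u)/h)]}.
\end{equation}

\subsection{Assumptions}

\begin{enumerate}[label=(A\arabic*)]
\item \textbf{Kernel}. \(K\) is an even probability density, Lipschitz on \(\mathbb R\) and zero outside \([-1,1]\).
\item \textbf{Design Density}. On \([-1,1]\), \(f_U\) is Lipschitz and \(f_U\ge f_{\min}>0\). On \((-1,1)\), it is differentiable.
\item \textbf{Correlation Function}. \(\rho\in C^2[-1,1]\).
\item \textbf{Bandwidth}. \(h\to0\) and \(nh\to\infty\).
\end{enumerate}
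These follow from Assumptions (A1)--(A6) of \citet{yang2026}. Note that \(\sup|\rho|<1\) by continuity.

\subsection{Theory}

We begin with the only fact about the cubic that we need. Let \(a(r)=r/(1+r^2)\).

\begin{proposition}\label{pro:root}
Let \(A,B,m\) be real numbers and let \(r\) be any real root of~\eqref{eq:cubic}. Then
\begin{equation}\label{eq:locate}
|r-B|\le\tfrac12|A-2|,
\end{equation}
and, for some \(\theta\) with \(|\theta|\le|A-2|\),
\begin{equation}\label{eq:linear}
(1+\theta)(r-m)=B-m-a(m)(A-2).
\end{equation}
In particular, the real root is unique when \(|A-2|<1\).
\end{proposition}

\begin{proof}
The cubic equals \((1+r^2)(r-B)+(A-2)r\). Dividing by \(1+r^2\) gives
\[
r=B-a(r)(A-2).
\]
Since \(|a|\le1/2\), this proves~\eqref{eq:locate}. Since \(|a'|\le1\), we have \(a(r)=a(m)+\kappa(r-m)\) with \(|\kappa|\le1\), which proves~\eqref{eq:linear} with \(\theta=\kappa(A-2)\). If \(m\) is also a root, the right side of~\eqref{eq:linear} is zero, and uniqueness follows.
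\end{proof}

Inequality~\eqref{eq:locate} transfers any uniform bound on the coefficients directly to the estimator.

\begin{theorem}\label{thm:uniform}
\textbf{Uniform Consistency}. Assume (A1)--(A4) and \(\varepsilon_n:=\sqrt{\log(1/h)/(nh)}\to0\). Then
\[
\sup_{u\in[-1,1]}\Big(|A_n(u)-2|+|B_n(u)-\rho_h(u)|+|\hat\rho(u)-\rho_h(u)|\Big)=O_p(\varepsilon_n).
\]
Consequently, \(\sup_{u\in[-1,1]}|\hat\rho(u)-\rho(u)|=O_p(\varepsilon_n+h)=o_p(1)\).
\end{theorem}

This contains Theorems~2.1 and~2.3 of \citet{yang2026}, which have the same bandwidth condition and concern \([-1+\delta,1-\delta]\).

For the limit law, we treat two kinds of evaluation point together:
\begin{itemize}
\item an \emph{interior point} is a fixed \(u_0\in(-1,1)\), for which we set \(u_*=u_0\) and \(c=1\);
\item a \emph{boundary point} is \(u_0=-1+ch\) with \(c\ge0\) fixed, for which we set \(u_*=-1\).
\end{itemize}
The right boundary is covered by replacing \(U\) with \(-U\). For a function \(L\), let \(\mu_j(L,c)=\int_{-c}^1t^jL(t)\dd t\) and \(R(L,c)=\int_{-c}^1L(t)^2\dd t\). We abbreviate
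\[
\mu_j=\mu_j(K,c),\qquad f_*=f_U(u_*),\qquad \rho_*=\rho(u_*),\qquad v_*=\frac{(1-\rho_*^2)^2}{1+\rho_*^2}.
\]
Thus \(\mu_0\ge1/2\) always, while \(\mu_0=1\) and \(\mu_1=0\) at interior points. The bias terms of \citet{yang2026} are
\[
\Bias(u_0)=
\begin{cases}
\dfrac{h^2\mu_2}{2}\Big[\rho''(u_0)+2\dfrac{f_U'(u_0)}{f_U(u_0)}\rho'(u_0)\Big]&\text{at an interior point},\\[8pt]
h\rho'(u_0)\mu_1/\mu_0&\text{at a boundary point}.
\end{cases}
\]

\begin{theorem}\label{thm:normal}
\textbf{Interior and Boundary Asymptotic Normality}. Assume (A1)--(A4). At every interior or boundary point,
\begin{equation}\label{eq:clt}
\sqrt{nh}\,\big(\hat\rho(u_0)-\rho_h(u_0)\big)\xrightarrow{d}N\Big(0,\frac{R(K,c)}{\mu_0^2f_*}\,v_*\Big).
\end{equation}
The deterministic remainder \(d_n=\rho_h(u_0)-\rho(u_0)-\Bias(u_0)\) is \(o(h^2)\) at an interior point and \(O(h^2)\) at a boundary point. Hence
\begin{equation}\label{eq:cltbias}
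\sqrt{nh}\,\big(\hat\rho(u_0)-\rho(u_0)-\Bias(u_0)\big)\xrightarrow{d}N\Big(0,\frac{R(K,c)}{\mu_0^2f_*}\,v_*\Big)
\end{equation}
at an interior point if \(nh^5=O(1)\), and at a boundary point if \(nh^5\to0\).
\end{theorem}

The last two conditions admit the bandwidths \(h\asymp n^{-1/5}\) and \(h\asymp n^{-1/3}\), which give the rates \(n^{-2/5}\) and \(n^{-1/3}\) respectively. Theorems~2.4 and~2.5 of \citet{yang2026} assert~\eqref{eq:cltbias} with no condition on \(nh^5\). By~\eqref{eq:clt}, that assertion holds if and only if \(\sqrt{nh}\,d_n\to0\), so Theorem~\ref{thm:normal} contains every case in which it is true. The conditions on \(nh^5\) cannot be weakened.

\begin{proposition}\label{pro:sharp}
Fix \(K\) and \(h\) satisfying (A1) and (A4), and let \(U\) be uniform. If \(nh^5\) is unbounded, then~\eqref{eq:cltbias} fails at \(u_0=0\) for some \(\rho\). If \(nh^5\not\to0\), then it fails at every boundary point for some \(\rho\). In both cases \(\rho\in C^2[-1,1]\) and \(|\rho|,|\rho'|\le1/2\), so the original assumptions on the model are met.
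\end{proposition}

We now apply the same argument to the variant in which \citet{yang2026} replace \(B_n\), but not \(A_n\), by a local-linear fit. We write it with equivalent kernels \citep{fan1996}.

\begin{definition}[Boundary-Corrected Estimator]
With \(s_j=M_{u_0}[t^jK]\), let
\[
\hat K(t)=\frac{s_2-s_1t}{s_0s_2-s_1^2}K(t),\qquad
K^*(t)=\frac{\mu_2-\mu_1t}{\mu_0\mu_2-\mu_1^2}K(t),\qquad
B_n^{\CL}=M_{u_0}[\hat Kx_1x_2].
\]
The estimator \(\hat\rho^{\CL}(u_0)\) is a real root of~\eqref{eq:cubic} with \((A,B)=(A_n(u_0),B_n^{\CL})\). Its centre is \(m_n=M_{u_0}[\hat K(t)\rho(u_0+ht)]\), the mean of \(B_n^{\CL}\) given \(U_1,\dots,U_n\).
\end{definition}

\begin{theorem}\label{thm:cl}
\textbf{Asymptotic Normality after Boundary Correction}. Assume (A1)--(A4), and let \(u_0\) be an interior or boundary point. With probability tending to one, the real root \(\hat\rho^{\CL}(u_0)\) is unique and lies in \((-1,1)\). Moreover, \(\sqrt{nh}\,(\hat\rho^{\CL}(u_0)-m_n)\xrightarrow{d}N(0,\sigma^2/f_*)\), where
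\begin{equation}\label{eq:clvar}
\sigma^2=v_*R(K^*,c)+\frac{4\rho_*^2}{1+\rho_*^2}\,R\Big(K^*-\frac{K}{\mu_0},c\Big).
\end{equation}
The centre satisfies \(m_n=\rho(u_0)+\frac12h^2\rho''(u_0)\mu_2(K^*,c)+o_p(h^2)\), and the remainder can be dropped from the limit law if \(nh^5=O(1)\).
\end{theorem}

\begin{remark}
Theorem~2.7 of \citet{yang2026} has only the first term of~\eqref{eq:clvar}; the linearisation in its proof omits \(A_n-2\). The second term vanishes exactly when \(\rho_*=0\) or \(\mu_1=0\), and it can be large. For the Epanechnikov kernel with \(c=0\) and \(\rho_*=1/2\), the two terms are about \(2.02\) and \(1.88\). The second term disappears if \(A_n\) is also computed with \(\hat K\), as shown at the end of the Appendix.
\end{remark}

\section{Conclusion and Discussion}\label{sec:conclusion}

The large-sample behaviour of the estimator follows from the identity \(r=B-a(r)(A-2)\). Boundedness of \(a\) gives consistency, and boundedness of \(a'\) gives normality. The identity also explains the variance. By~\eqref{eq:moments} below, \(a(\rho)\) is the regression coefficient of \(X_1X_2\) on \(|\bX|^2\). The cubic therefore adjusts \(B_n\) by the control variate \(A_n-2\), with an asymptotically optimal coefficient.

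\paragraph{Limitations}
As in the original theory, the observations are independent and Gaussian, the means and variances are known, and the bandwidth is deterministic. Our result for the boundary-corrected estimator is pointwise. We have not revisited the simulations or the data analysis of \citet{yang2026}.

\paragraph{Scope and Future Directions}
Proposition~\ref{pro:root} is deterministic. An extension to serially dependent recordings would therefore require new versions of only the two lemmas on kernel averages in the Appendix.

\appendix
\section{Appendix: Proofs of Theoretical Results}

\subsection{Preliminary Lemmas}

Throughout, \(n\) is large and \(C\) denotes constants independent of \(n\) and \(u\). The conditional covariance matrix of \(\bX\) has eigenvalues \(1\pm\rho(u)\le2\), and its determinant is bounded away from zero. So the joint density \(q(u,\bx)\) of \((U,\bX)\) is continuous in \(u\in[-1,1]\) and satisfies
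\begin{equation}\label{eq:density}
q(u,\bx)\le Ce^{-|\bx|^2/4}.
\end{equation}

\begin{lemma}\label{lem:sup}
Let \(y(\bx)\) be one of \(1\), \(|\bx|^2\), \(x_1x_2\), and put \(\Delta_y(u)=M_u[Ky]-\E M_u[Ky]\). If \(\varepsilon_n\to0\), then \(\E\sup_{|u|\le1}|\Delta_y(u)|=O(\varepsilon_n)\).
\end{lemma}

\begin{proof}
Let \(\lambda=\pm\varepsilon_n\). Fix a bounded measurable \(L\) vanishing outside \([-1,1]\), and put
\[
V=L\big((U-u)/h\big)\,y(\bX),\qquad S_L(u)=nh\big(M_u[Ly]-\E M_u[Ly]\big).
\]
Thus \(S_L(u)\) is a sum of \(n\) independent copies of \(V-\E V\). For large \(n\) we have \(|\lambda V|\le(1+|\bX|^2)/8\), and \(V=0\) unless \(|U-u|\le h\). Hence \(\E[V^2e^{|\lambda V|}]\le Ch\) by~\eqref{eq:density}. From \(e^z\le1+z+z^2e^{|z|}\) we get \(\E e^{\lambda V}\le\exp(\lambda\E V+C\lambda^2h)\), and so
\begin{equation}\label{eq:mgf}
\E e^{\lambda S_L(u)}\le e^{C\lambda^2nh}=h^{-C}.
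\end{equation}

The Lipschitz kernel \(K\) is the integral of a bounded function \(K'\) vanishing outside \([-1,1]\). By Fubini's theorem, \(S_K\) is absolutely continuous with derivative \(-S_{K'}/h\). Apply \(\sup G\le\int_{-1}^1(G+|G'|)\) to the positive function \(G=e^{\lambda S_K}\). Since \(h\le1\) and \(1+|z|\le e^z+e^{-z}\),
\[
\sup_{|u|\le1}e^{\lambda S_K}
\le\frac1h\int_{-1}^1\big(1+|\lambda S_{K'}|\big)e^{\lambda S_K}\dd u
\le\frac1h\int_{-1}^1\big(e^{\lambda S_{K+K'}}+e^{\lambda S_{K-K'}}\big)\dd u.
\]
Take expectations, use~\eqref{eq:mgf} with \(L=K\pm K'\), and add the bounds for the two signs of \(\lambda\). This gives \(\E\exp(\varepsilon_n\sup|S_K|)\le8h^{-1-C}\). By Jensen's inequality,
\[
\varepsilon_n\,\E\sup|S_K|=O(\log(1/h))=O(nh\varepsilon_n^2),
\]
which is the claim because \(S_K=nh\Delta_y\).
\end{proof}

\begin{lemma}\label{lem:clt}
Let \(u_0\) be an interior or boundary point. Suppose that the measurable functions \(\varphi_n\) satisfy \(|\varphi_n(t,\bx)|\le C(1+|\bx|^2)\mathbf 1\{|t|\le1\}\), and that \(\varphi_n\to\varphi\) pointwise for \(t\ge-c\). Put \(I_k=f_*\int_{-c}^1\E[\varphi(t,\bX)^k\mid U=u_*]\dd t\). Then
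\[
\sqrt{nh}\,\big(M_{u_0}[\varphi_n]-\E M_{u_0}[\varphi_n]\big)\xrightarrow{d}N(0,I_2),
\qquad M_{u_0}[\varphi_n]\xrightarrow{p}I_1.
\]
\end{lemma}

\begin{proof}
Let \(W=\varphi_n((U-u_0)/h,\bX)\). By~\eqref{eq:density} and dominated convergence, for each integer \(k\ge1\),
\[
h^{-1}\E W^k=\int_{-c}^1\int_{\mathbb R^2}\varphi_n(t,\bx)^k\,q(u_0+ht,\bx)\dd\bx\dd t\longrightarrow I_k.
\]
The first statistic is a sum of \(n\) independent copies of \((W-\E W)/\sqrt{nh}\). Their variances sum to \(I_2+o(1)\) and their fourth moments sum to \(O(1/(nh))\), so Lyapunov's theorem applies (or Chebyshev's inequality, if \(I_2=0\)). The second claim follows because \(\E M_{u_0}[\varphi_n]=h^{-1}\E W\to I_1\).
\end{proof}

\subsection{Proofs}

\paragraph{The proof of Theorem~\ref{thm:uniform}}
\begin{proof}
For \(|u|\le1\) and \(h\le1\), at least one of \([u-h,u]\) and \([u,u+h]\) lies in \([-1,1]\), so \(\E M_u[K]\ge f_{\min}/2\). By Lemma~\ref{lem:sup}, \(\inf_uM_u[K]\ge f_{\min}/4\) with probability tending to one. From \(\E[|\bX|^2\mid U]=2\) and~\eqref{eq:centre},
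\[
A_n-2=\frac{\Delta_{|\bx|^2}-2\Delta_1}{M_u[K]},\qquad
B_n-\rho_h=\frac{\Delta_{x_1x_2}-\rho_h\Delta_1}{M_u[K]}.
\]
As \(|\rho_h|\le1\), both are uniformly \(O_p(\varepsilon_n)\) by Lemma~\ref{lem:sup}. By~\eqref{eq:locate}, so is \(\hat\rho-\rho_h\). Finally, \(\rho_h(u)\) is an average of values of \(\rho\) within distance \(h\) of \(u\), so \(|\rho_h-\rho|\le h\sup|\rho'|\).
\end{proof}

\paragraph{The proof of Theorem~\ref{thm:normal}}
\begin{proof}
\textbf{Step 1: The variance.} Put \(\alpha=|\bx|^2-2\), \(\beta=x_1x_2-\rho_*\) and \(\psi=\beta-a(\rho_*)\alpha\). Given \(U=u_*\), the variables \(X_1\pm X_2\) are independent normals. Hence \(\xi_\pm=\frac12(X_1\pm X_2)^2-(1\pm\rho_*)\) are independent and centred, with variances \(2(1\pm\rho_*)^2\). Since \(\alpha(\bX)=\xi_++\xi_-\) and \(\beta(\bX)=\frac12(\xi_+-\xi_-)\), under this conditional law
\begin{equation}\label{eq:moments}
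\E\alpha^2=4(1+\rho_*^2),\qquad\E\alpha\beta=4\rho_*,\qquad\E\beta^2=1+\rho_*^2.
\end{equation}
Therefore \(\E\alpha\psi=0\) and \(\E\psi^2=1+\rho_*^2-4\rho_*^2/(1+\rho_*^2)=v_*\).

\textbf{Step 2: The limit law.} Write \(M=M_{u_0}\), take \(m=\rho_h(u_0)\), and let
\[
\varphi_n=K(t)\{x_1x_2-m-a(m)\alpha\}.
\]
Then \(\E M[\varphi_n]=0\) by~\eqref{eq:centre}, and \(\varphi_n\to K\psi\) because \(m\to\rho_*\). Identity~\eqref{eq:linear} reads
\[
(1+\theta)\big(\hat\rho(u_0)-m\big)=\frac{M[\varphi_n]}{M[K]},\qquad|\theta|\le\frac{|M[K\alpha]|}{M[K]}.
\]
By Lemma~\ref{lem:clt},
\[
M[K]\xrightarrow{p}f_*\mu_0,\qquad M[K\alpha]\xrightarrow{p}0,\qquad
\sqrt{nh}\,M[\varphi_n]\xrightarrow{d}N\big(0,f_*R(K,c)v_*\big).
\]
Slutsky's theorem gives~\eqref{eq:clt}.

\textbf{Step 3: The centre.} We have
\[
\rho_h(u_0)-\rho(u_0)=\frac{\int_{-c}^1K(t)\{\rho(u_0+ht)-\rho(u_0)\}f_U(u_0+ht)\dd t}{\int_{-c}^1K(t)f_U(u_0+ht)\dd t}.
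\]
The denominator is \(f_U(u_0)\mu_0+O(h)\) and the numerator is \(h\rho'(u_0)f_U(u_0)\mu_1+O(h^2)\). This gives \(d_n=O(h^2)\) at a boundary point. At an interior point \(\mu_1=0\), and one more Taylor term shows that the numerator is \(h^2\mu_2\{\frac12\rho''f_U+\rho'f_U'\}(u_0)+o(h^2)\), so \(d_n=o(h^2)\). Under the stated conditions on \(nh^5\) we get \(\sqrt{nh}\,d_n\to0\), and~\eqref{eq:cltbias} follows.
\end{proof}

This completes the proof of the main result. The two remaining proofs concern the corrections.

\paragraph{The proof of Proposition~\ref{pro:sharp}}
\begin{proof}
By~\eqref{eq:clt}, it suffices to arrange \(\sqrt{nh}\,d_n\not\to0\). At a boundary point, \(\rho(u)=(1+u)^2/8\) gives \(d_n=h^2\mu_2/(8\mu_0)\) exactly, which proves the second claim.

For the first, pass to a subsequence on which \(h\le1\) decreases strictly and \(nh^5\ge16\) increases to infinity. By linear interpolation, choose a continuous nondecreasing \(\omega:[0,1]\to[0,\frac12]\) with \(\omega(0)=0\) and \(\omega(h^2)=(nh^5)^{-1/4}\) along this subsequence. Define \(\rho\) by \(\rho(0)=\rho'(0)=0\) and \(\rho''(u)=\omega(|u|)\). Then \(\Bias(0)=0\) and, for \(|t|\le1\),
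\[
\rho(ht)=\int_0^{h|t|}(h|t|-s)\,\omega(s)\dd s\ge\tfrac12h^2\omega(h^2)(|t|-h)_+^2.
\]
Hence \(\sqrt{nh}\,d_n\ge\frac12(nh^5)^{1/4}\int K(t)(|t|-h)_+^2\dd t\to\infty\) along the subsequence.
\end{proof}

\paragraph{The proof of Theorem~\ref{thm:cl}}
\begin{proof}
We keep the notation \(M,\alpha,\beta,\psi\). Lemma~\ref{lem:clt} gives \(s_j\xrightarrow{p}f_*\mu_j\), and \(\mu_0\mu_2>\mu_1^2\) by the Cauchy--Schwarz inequality. So the coefficients of \(K\) and \(tK\) in \(\hat K\) converge in probability to those in \(K^*/f_*\). In particular, \(M[t^2\hat K]\xrightarrow{p}\mu_2(K^*,c)\) and \(M[|\hat K|]=O_p(1)\). Since \(M[\hat K]=1\) and \(M[t\hat K]=0\), Taylor's formula gives
\[
m_n=\rho(u_0)+\tfrac12h^2\rho''(u_0)M[t^2\hat K]+o(h^2)M[|\hat K|].
\]
This is the stated expansion, and it shows that \(m_n\xrightarrow{p}\rho_*\).

Let \(\beta_n=x_1x_2-\rho(u_0+ht)\). Identity~\eqref{eq:linear} with \(m=m_n\) reads
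\[
(1+\theta)\big(\hat\rho^{\CL}(u_0)-m_n\big)=M[\hat K\beta_n]-a(m_n)\frac{M[K\alpha]}{s_0},
\qquad|\theta|\le|A_n(u_0)-2|=o_p(1).
\]
The right side is a linear combination of \(M[K\beta_n]\), \(M[tK\beta_n]\) and \(M[K\alpha]\). These have mean zero, so they are \(O_p((nh)^{-1/2})\) by Lemma~\ref{lem:clt}. Replacing their coefficients by the limits in probability, the right side becomes
\[
f_*^{-1}M[\varphi_n]+o_p\big((nh)^{-1/2}\big),\qquad\varphi_n=K^*\beta_n-a(\rho_*)K\alpha/\mu_0.
\]
Here \(\E M[\varphi_n]=0\) and
\[
\varphi_n\to K^*\psi+a(\rho_*)(K^*-K/\mu_0)\,\alpha.
\]
Since \(\E\alpha\psi=0\), \eqref{eq:moments} gives \(I_2=f_*\sigma^2\) in Lemma~\ref{lem:clt}, and the limit law follows from Slutsky's theorem. With probability tending to one, the root is unique by Proposition~\ref{pro:root}, and it lies in \((-1,1)\) because it converges in probability to \(\rho_*\).
\end{proof}

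If \(A_n(u_0)\) is replaced by \(M[\hat K|\bx|^2]\), then \(A-2=M[\hat K\alpha]\). The same proof applies with \(K^*\) in place of \(K/\mu_0\), and it gives \(\sigma^2=v_*R(K^*,c)\) with the same centre.

\end{document}
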